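# Preference Bandits with Hidden, Drifting Calibration: Polynomial-Time Regret and Its Optimal Exponent under Noisy-Parity Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A user's preferences can stay fixed while the scale on which the user reports them moves. We study $K$-armed contextual bandits with $d$-dimensional linear utilities, where logistic ratings or comparisons pass through an affine calibration that the learner never observes. Utilities are bounded, sensitivities lie in a fixed positive interval, and offsets are bounded in the case of ratings. Contexts form an arbitrary fixed sequence. Given a budget $V$ on the drift of the calibration, we obtain expected regret $\widetilde O(\sqrt{K(dK+V)T})$ in polynomial time for both protocols. Drift therefore adds to the number of parameters, and the $V^{1/3}T^{2/3}$ rate of general nonstationary bandits is avoided. We then show that the remaining cost is computational. In exponential time, drift costs nothing. If noisy $k$-XOR is hard, or if learning parity with noise is sufficiently subexponentially hard, every polynomial-time learner suffers regret $T^{-\varepsilon}\sqrt{VT}$. This holds for every fixed $\varepsilon\in(0,1)$, large $T$, and $T^\varepsilon\le V\le T$, already with two arms and $d\le T^\varepsilon$.

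## 1 Introduction

Systems that learn from human judgments must separate what a user wants from how strongly the user reacts. Anonymous (2026) formalizes this distinction through a calibrated score $\alpha_t\langle z_t,\theta_i\rangle+\beta_t$, with context $z_t$, sensitivity $\alpha_t$, and offset $\beta_t$. That work proves near-optimal regret bounds for ratings and comparisons when $\alpha_t$ and $\beta_t$ are disclosed before every decision.

Fatigue, attention, and changing standards are seldom disclosed. Since a positive affine map preserves the best arm, one may hope that their values are unnecessary. Statistically, this is correct: running EXP4 over exponentially many policies gives $\sqrt T$ regret however a bounded calibration moves. The question is how much of this robustness an efficient learner can retain.

There are two obstacles. First, the likelihood is not jointly concave in the sensitivities and the arm parameters. Treating their product as a drifting vector restores concavity, but leads to $V^{1/3}T^{2/3}$ rates with dimension factors. Second, the usual reduction to regression asks for accurate feedback probabilities. It therefore pays the nonparametric cost of estimating $\alpha_t$, which has no bearing on the best arm.

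We propose DRIFTFILTER, which learns utilities only up to a bounded positive multiplier. Our contributions are as follows.

- **Algorithmic framework.** We combine defensive forecasting with filters that remove the scale direction from the features at logarithmically many time scales. Up to a common multiplier in each round, the forecasts have total expected squared error $\widetilde O(dK+V)$.
- **Pointwise ratings and pairwise comparisons.** With bounded utilities and calibration and a known drift budget, both protocols admit polynomial-time regret $\widetilde O(K\sqrt{dT}+\sqrt{KVT})$. The drift term has no polynomial dependence on $d$. Comparisons also tolerate arbitrary offsets.
- **Optimal polynomial-time exponent.** Under either of two noisy-parity assumptions, the term $\sqrt{VT}$ cannot be improved by any fixed power of $T$ for two arms and $T^\varepsilon\le V\le T$. This remains true when the sensitivity is known to within one percent.

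**Comparison with related work.** Anonymous (2026) obtains a leading term $\sqrt{dKT}$ for known calibration and independent contexts, and allows unbounded calibration. Our result removes the first two requirements, but assumes boundedness and loses a factor $\sqrt K$ in that term. Efficient contextual dueling through regression requires realizable feedback probabilities (Saha & Krishnamurthy, 2022). Nonstationary methods allow the preferences themselves to move and have $V^{1/3}T^{2/3}$ dependence (Besbes et al., 2014; Wei & Luo, 2021; Saha & Gupta, 2022).

Semiparametric methods remove a baseline added to the mean reward (Krishnamurthy et al., 2018; Lee et al., 2026). Lattimore (2021) permits time-varying convex links without an efficient algorithm. Xing (2026) and Aiyer & Shao (2026) study statistical limits of heterogeneous comparisons.

Our lower bound is closest to hardness results for Massart noise (Chen et al., 2020; Diakonikolas & Kane, 2022; Diakonikolas et al., 2022). We borrow moment matching from that literature and the polynomial embedding of XOR constraints from Daniely (2016). Here the bias of a label must be nearly proportional to its utility gap, and the reduction must simulate polynomially many labels that share one hidden sensitivity.

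## 2 Preliminaries and Problem Formulation

**Notation.** Let $[n]=\{1,\dots,n\}$, $\sigma(x)=(1+e^{-x})^{-1}$, and $\|x\|_A^2=x^\top Ax$. Standard basis vectors are $\mathbf e_i$. In the upper bounds, $C$ denotes a constant that depends only on the bounds $S,\Lambda,B$ below and may change between lines. We set $\ell=\log(2dKT)$ and assume $K,T\ge2$.

### 2.1 Problem Setup

**Scores and calibration.** An instance fixes parameters $\theta_1,\dots,\theta_K\in\mathbb R^d$ and an arbitrary sequence $(z_t,\alpha_t,\beta_t)_{t\le T}$ before the interaction. The utility and score of arm $i$ are
$$u_{t,i}=\langle z_t,\theta_i\rangle,\qquad s_{t,i}=\alpha_tu_{t,i}+\beta_t .$$
The learner sees $z_t$ at the start of round $t$. It never sees $\alpha_t$ or $\beta_t$.

**Feedback.** A pointwise learner plays $a_t$ and receives $R_t\sim\mathrm{Bernoulli}(\sigma(s_{t,a_t}))$. A pairwise learner plays $(a_t,b_t)$, possibly with $a_t=b_t$, and receives $R_t\sim\mathrm{Bernoulli}(\sigma(s_{t,a_t}-s_{t,b_t}))$. These laws are conditional on the past and the action.

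**Objective.** With $s_t^\star=\max_i s_{t,i}$, we use the regrets of Anonymous (2026):
$$\mathrm{Reg}_{\rm pt}=\sum_t(s_t^\star-s_{t,a_t}),\qquad \mathrm{Reg}_{\rm pr}=\sum_t\Big(s_t^\star-\frac{s_{t,a_t}+s_{t,b_t}}2\Big).$$

**Assumption 2.1 (Boundedness and drift).** For known $S>0$, $\Lambda>1$, and $V\ge0$, we have $\|z_t\|_2\le1$, $\|\theta_i\|_2\le S$, and $\alpha_t\in[1,\Lambda]$.

- For comparisons, $\sum_t|\alpha_{t+1}-\alpha_t|\le V$. Offsets are unrestricted, and we set $B=1$.
- For ratings, $|\beta_t|\le B$ for a known $B\ge1$, and $\sum_t\big(|\alpha_{t+1}-\alpha_t|+|\beta_{t+1}-\beta_t|^2\big)\le V$.

**Computational hardness.** A noisy parity of a secret $h\in\{\pm1\}^n$ consists of a set $I\subseteq[n]$ and the label $\prod_{i\in I}h_i$, flipped independently with probability $1/4$. In noisy $k$-XOR, $I$ is a uniform $k$-subset. In learning parity with noise (LPN), $I$ is a uniform subset. A circuit *solves* the problem if it distinguishes samples with a uniform secret from samples with independent uniform labels, with advantage at least $1/4$.

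**Assumption 2.2 (Noisy parities).** At least one of the following holds.

- **(X)** For every $c$ there is a constant $k\ge3$ such that every polynomial-size circuit family fails to solve noisy $k$-XOR with $n^c$ samples, for all large $n$.
- **(L)** For some $a\in(1/2,1)$ and all large $n$, no circuit of size $2^{n^a}$ solves LPN.

Assumptions of type (X) go back to Alekhnovich (2003), and known polynomial-time attacks need about $n^{k/2}$ samples. The best known LPN algorithm takes time $2^{O(n/\log n)}$ (Blum et al., 2003). Bangachev et al. (2024) review both problems. Only our lower bound uses Assumption 2.2.

## 3 The Algorithms

### 3.1 The common framework

Let $\Theta=(\theta_1,\dots,\theta_K)\in\mathbb R^{dK}$, $H=2(\Lambda S+B)$, and $w_0=\sigma'(2H)$. Both protocols supply a *query* $x_t$ and a binary label with mean $\sigma(\alpha_t\langle x_t,\Theta\rangle+\xi_t)$.

Table 1: Observations used by the forecaster. In both cases the label is $R_t$.

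| Feedback | Query $x_t$ | Used when | Perturbation $\xi_t$ |
|---|---|---|---|
| Pairwise | $(\mathbf e_{a_t}-\mathbf e_{b_t})\otimes z_t$ | $a_t\ne b_t$ | $0$ |
| Pointwise | $\mathbf e_{a_t}\otimes z_t-\mathbf e_{a_{t-1}}\otimes z_{t-1}$ | $R_t\ne R_{t-1}$ | $(\alpha_t-\alpha_{t-1})u_{t-1,a_{t-1}}+\beta_t-\beta_{t-1}$ |

The second row uses the conditional logit identity (Chamberlain, 1980). Given that two independent ratings with scores $s,s'$ differ, the first is positive with probability $\sigma(s-s')$.

**Initialization.** Fix a sufficiently small $\delta_0>0$, depending only on $S,\Lambda,B$. For $0\le j\le J=\lceil\log_2T\rceil$, put
$$\delta_j=2^{-j}\delta_0,\qquad c_j=(\delta_0\delta_j/\ell)^2,\qquad \eta_j=\sqrt{w_0/c_j}.$$
Scale $j$ stores vectors $q_j,G_j\in\mathbb R^{dK}$ and a scalar $r_j$, all initially zero. It also stores a matrix $A_j$, initially $I/(KS^2)$.

**Forecasting.** For a query $x$ and a candidate logit $f\in[-H,H]$, write
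$$\tilde x_j=x-fq_j,\qquad \lambda_j=c_j\sigma'(f)f^2,$$
and define
$$F_x(f)=\sum_{j=0}^J\Big[2\tilde x_j^\top(A_j+\tilde x_j\tilde x_j^\top)^{-1}G_j+\frac{\eta_jc_jf}{T}\sinh\big(\eta_j(1-\lambda_j)r_j\big)\Big].$$

**Algorithm 1** (DRIFTFILTER)

*Forecast for a query $x$. This leaves the state unchanged.*

1. If $F_x(H)\ge0$, return $H$.
2. Otherwise, if $F_x(-H)\le0$, return $-H$.
3. Otherwise, use bisection to return $f$ with $|F_x(f)|\le1/T$.

*Update with query $x$, its forecast $f$, and label $R$.* Set $g=R-\sigma(f)$. For every $j$, compute $\tilde x_j,\lambda_j$ from the current state, then set
$$q_j\leftarrow q_j+c_j\sigma'(f)f\,\tilde x_j,\qquad r_j\leftarrow(1-\lambda_j)r_j+c_jfg,$$
$$G_j\leftarrow G_j+g\tilde x_j,\qquad A_j\leftarrow A_j+\tilde x_j\tilde x_j^\top .$$

The root-finding rule is defensive forecasting (Vovk et al., 2005). The update of $q_j$ is a least-mean-squares filter (Widrow & Hoff, 1960), used here to regress the *features on the forecast*. Subtracting $fq_j$ removes the slowly varying part of the error that a change of sensitivity could explain. The scalar $r_j$ keeps this part from becoming large.

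A skipped step is recorded as $x_t=0$ and $f_t=\xi_t=0$, which leaves the state unchanged.

**Lemma 3.1 (Prediction up to scale).** *Run Algorithm 1 for at most $T$ steps with a fixed sequence $\alpha_t\in[1,\Lambda]$. Let $x_t,\xi_t$ be chosen adaptively, with $\|x_t\|_2\le2$, and write $u_t=\langle x_t,\Theta\rangle$. Suppose that:*

- *the label has conditional mean $\sigma(\alpha_tu_t+\xi_t)$;*
- *$|\alpha_tu_t|\le H$ and $|\alpha_tu_t+\xi_t|\le H$;*
- *$\sum_t(|\alpha_{t+1}-\alpha_t|+\xi_t^2)\le V'$ on every path.*

*Then there are multipliers $\bar\rho_t\in[1/(2\Lambda),3/2]$, determined by $\Theta$, $\alpha_t$, and the state before step $t$, such that*
$$\mathbb E\sum_t(u_t-\bar\rho_tf_t)^2\le C\ell^2(dK+V').$$

The proof is in Appendix A. The learner cannot compute $\bar\rho_t$. For choosing arms, it is enough that the same multiplier applies to all candidate queries in a round.

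### 3.2 Pointwise and pairwise algorithms

Each algorithm computes a leader $i_0$ and predicted gaps $\widehat\Delta_i\ge0$. It then uses inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020). Arm $i\ne i_0$ is selected with probability
$$\pi_i=\frac1{2K+\gamma\widehat\Delta_i},\qquad \gamma=\frac1\ell\sqrt{\frac{KT}{dK+V}},$$
and the leader receives the remaining probability.

**Algorithm 2 (Pointwise).** Keep one forecaster for odd rounds and another for even rounds. Play any arm in round 1. In each later round, use the forecaster of that parity as follows.

1. For every arm $i$, obtain the forecast $f_i$ of $\mathbf e_i\otimes z_t-\mathbf e_{a_{t-1}}\otimes z_{t-1}$.
2. Let $i_0$ maximize $f_i$, set $\widehat\Delta_i=f_{i_0}-f_i$, and play the selected arm.
3. Update this forecaster if $R_t\ne R_{t-1}$, and skip otherwise.

Alternating the forecasters ensures that the choice of $a_t$ does not use $R_{t-1}$.

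**Algorithm 3 (Pairwise).** Keep one forecaster.

1. For $i<j$, obtain the forecast $f_{ij}$ of $(\mathbf e_i-\mathbf e_j)\otimes z_t$. Declare that $i$ beats $j$ if $f_{ij}\ge0$, and that $j$ beats $i$ otherwise.
2. Let $i_0$ have the most wins. Make $i_0$ the parent of each arm it beats. Give every remaining arm a parent that beats it and is beaten by $i_0$. Such a parent exists, since otherwise that arm would have more wins than $i_0$.
3. Let $\widehat\Delta_i$ be the sum of the absolute forecasts on the path from $i_0$ to $i$.
4. If $i\ne i_0$ is selected, compare it with its parent, smaller index first, and update. Otherwise play $(i_0,i_0)$ and skip.

**Theorem 3.2 (Regret upper bounds).** *Under Assumption 2.1, Algorithms 2 and 3 run in time polynomial in $d,K,T$ and respectively satisfy*
$$\mathbb E[\mathrm{Reg}_{\rm pt}],\ \mathbb E[\mathrm{Reg}_{\rm pr}]\ \le\ C\log(2dKT)\sqrt{K(dK+V)T}.$$

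Appendix B gives the proof.

*Remark 3.1 (Required information).* The budget $V$ enters only through $\gamma$, and the times at which the calibration moves need not be known. The constant $C$ depends polynomially on $1/w_0$, hence exponentially on the score bound.

*Remark 3.2 (Unlimited computation).* EXP4 and its sparring version achieve regret $CK\sqrt{dT\ell}$ for every $V$. Appendix B recalls this standard argument. Theorem 3.2 matches it up to logarithms, in polynomial time, whenever $V\le dK$.

The next result shows that efficient learners must pay for larger drift.

**Theorem 3.3 (Computational regret lower bounds).** *Suppose Assumption 2.2 holds. Fix $S>0$, $\Lambda>1$, $\varepsilon\in(0,1)$, either protocol, and a randomized learner running in time polynomial in $d,K,T$. For all sufficiently large $T$ and every integer $V\in[T^\varepsilon,T]$, some instance satisfying Assumption 2.1 has $K=2$, $d\le T^\varepsilon$, $\beta_t\equiv0$, and*
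$$\mathbb E[\mathrm{Reg}]\ge T^{-\varepsilon}\sqrt{VT}.$$

The proof is in Appendix C.

*Remark 3.3 (Regret comparison).* Take $K=2$ and $V=T^a$ with $0<a\le1$. Consider the infimum of exponents $b$ for which regret $\mathrm{poly}(d)\,T^b$ is attainable. It is $1/2$ with unlimited computation. Under Assumption 2.2, it is exactly $(1+a)/2$ in polynomial time. The hard instances repeat each context for $\lfloor T/V\rfloor$ rounds, so we make no general claim for independent contexts.

## 4 Conclusion

With bounded scores and a known drift budget, preferences can be learned efficiently without observing the user's calibration. In our regret bound, one unit of drift counts as one more parameter. For two arms, the resulting exponent is optimal among polynomial-time learners under noisy-parity hardness, although drift has no statistical cost. The optimal dependence on $K$, adaptation to an unknown budget, and unbounded calibration remain open.

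## A Proof of Lemma 3.1

Until the end of Section A.3, constants $C$ do not depend on $\delta_0$. We take $\delta_0\le1/3$ small enough that $c_jH^2\le1$ for every $j$.

### A.1 The forecasting potential

Define
$$\Phi=\sum_j\Big(\|G_j\|_{A_j^{-1}}^2+\frac{\cosh(\eta_jr_j)}T\Big).$$
Let a superscript $+$ denote an updated value. Since $|g|\le1$ and $A_j^+\succeq A_j$,
$$\|G_j^+\|^2_{(A_j^+)^{-1}}\le\|G_j\|^2_{A_j^{-1}}+2g\,\tilde x_j^\top(A_j^+)^{-1}G_j+\|\tilde x_j\|^2_{(A_j^+)^{-1}}.$$

For $|x|\le1$, we have $\cosh(y+x)\le(1+x^2)\cosh y+x\sinh y$. Apply this with $y=\eta_j(1-\lambda_j)r_j$ and $x=\eta_jc_jfg$, for which $x^2\le\lambda_j\le1$. Convexity gives $\cosh y\le(1-\lambda_j)\cosh(\eta_jr_j)+\lambda_j$. Hence
$$\cosh(\eta_jr_j^+)\le\cosh(\eta_jr_j)+2+\eta_jc_jfg\sinh y .$$
Adding these inequalities yields
$$\Phi^+-\Phi\le gF_x(f)+\sum_j\Big(\|\tilde x_j\|^2_{(A_j^+)^{-1}}+\frac2T\Big).$$

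The true logit lies in $[-H,H]$, so each branch of the forecast rule gives $\mathbb E[gF_x(f)\mid\text{past},x]\le1/T$. Also, $\|q_j\|_2\le2T$, because its update is a contraction plus a vector of norm at most $2$. The elliptical potential inequality then gives
$$\sum_t\|\tilde x_j\|^2_{(A_j^+)^{-1}}\le\log\frac{\det A_j^{\rm final}}{\det A_j^{\rm initial}}\le CdK\ell .$$

Thus the conditional expected increments of $\Phi$ are dominated by nonnegative terms whose sum is at most $CdK\ell^2$ on every path. Adding the unspent part of this bound to $\Phi$ gives a nonnegative supermartingale with initial value at most $P=CdK\ell^2$. By Ville's inequality, $\Phi$ ever reaches $PT$ with probability at most $1/T$.

In the analysis, skip all steps after this first happens. Each squared error in the lemma is at most $C$, so this changes their expected sum by at most $C$.

Before stopping, $\cosh(\eta_jr_j)\le PT^2$, and the last update adds at most $c_jH$ to $|r_j|$. The stopped process therefore satisfies
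$$|r_j|\le C\ell\sqrt{c_j}=C\delta_0\delta_j\quad\text{at all times},\qquad \mathbb E\,\Phi^{\rm final}\le P.\tag{1}$$

### A.2 One scale

Fix $j$ and omit it from the notation. Let $q_t,r_t$ be the state before step $t$. Set
$$w_t=\sigma'(f_t),\qquad \tau_t=1/\alpha_t,\qquad \rho_t=\langle q_t,\Theta\rangle,\qquad e_t=u_t-f_t\rho_t .$$
Write $\Delta$ for a forward difference, with $\tau$ constant after the last step. Then
$$\rho_1=0,\qquad\Delta\rho_t=cw_tf_te_t,\qquad\sum_t|\Delta\tau_t|\le V'.$$

We clip $\rho_t$ smoothly to a neighborhood of $\tau_t$. Let $\chi$ be the odd function given for $x\ge0$ by
$$\chi(x)=\begin{cases}0,&x\le\delta,\\ (x-\delta)^2/(2\delta),&\delta\le x\le2\delta,\\ x-3\delta/2,&x\ge2\delta,\end{cases}$$
and let $\psi(x)=x-\chi(x)$. The derivatives $\chi',\psi'$ lie in $[0,1]$, and $\chi'$ is $(1/\delta)$-Lipschitz. Moreover,
$$|\psi|\le3\delta/2,\qquad\psi\chi\ge\delta|\chi|,\qquad(\chi')^2\le2|\chi|/\delta.\tag{2}$$

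With $X_t=\alpha_t\rho_t-1$, define
$$a_t=\psi(X_t),\qquad\phi_t=\tau_t\chi(X_t),\qquad\bar\rho_t=\tau_t(1+a_t)=\rho_t-\phi_t,$$
$$\bar e_t=u_t-f_t\bar\rho_t=e_t+f_t\phi_t .$$
Note that $\bar\rho_t\in[1/(2\Lambda),3/2]$. We track four sums:
$$E=\sum_t\bar e_t^2,\qquad Y=\delta\sum_tw_tf_t^2|\phi_t|,\qquad Z=\sum_te_t^2,\qquad Q=\sum_tf_t^2a_t^4 .$$
Steps 1–3 hold on every path.

**Step 1: the unclipped errors.** Let $p_t$ be $\rho_t$ minus its projection onto $[0,2]$. The function $\frac12\mathrm{dist}(\cdot,[0,2])^2$ is nonnegative, $1$-smooth, and zero at $\rho_1$. Therefore
$$0\le\sum_t\big(p_t\Delta\rho_t+(\Delta\rho_t)^2/2\big).$$
Substitute $\Delta\rho_t=cw_tf_t(\bar e_t-f_t\phi_t)$ in the first term. Since $\bar\rho_t\in[0,2]$, we have $p_t\phi_t\ge p_t^2$. Young's inequality gives
$$\sum_tw_tf_t^2p_t^2\le E+CcZ.$$

Also $|\phi_t|\le|p_t|+2$, which implies $\phi_t^2\le p_t^2+4|\phi_t|$. Using $e_t^2\le2\bar e_t^2+2f_t^2\phi_t^2$ and $w_t\ge w_0$, we get $Z\le C(E+cZ+Y/\delta)$. For small $\delta_0$, it follows that
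$$Z\le C(E+Y)/\delta,\qquad cZ\le C\delta_0(E+Y).\tag{3}$$

**Step 2: the mean residual correlates with the clipped error.** Let $\mu_t=\sigma(\alpha_tu_t+\xi_t)-\sigma(f_t)$ be the conditional mean of $g_t$. We have
$$\alpha_tu_t=(1+a_t)f_t+\alpha_t\bar e_t.$$
Use the slope bound $w_0$ between $\alpha_tu_t$ and $(1+a_t)f_t$, and expand $\sigma((1+a_t)f_t)$ around $f_t$. This gives
$$\begin{aligned}\mu_t\bar e_t&\ge w_0\bar e_t^2+w_ta_tf_t\bar e_t-(a_t^2f_t^2+|\xi_t|)|\bar e_t|\\&\ge\tfrac{w_0}2\bar e_t^2+w_ta_tf_t\bar e_t-C(f_t^2a_t^4+\xi_t^2).\end{aligned}$$
By (2),
$$w_ta_tf_t\bar e_t=\frac{a_t\Delta\rho_t}c+w_tf_t^2a_t\phi_t\ge\frac{a_t\Delta\rho_t}c+\delta w_tf_t^2|\phi_t|.$$

The first term telescopes up to the drift. Put $\Psi(x)=\int_0^x\psi$ and $U(\rho,\tau)=\tau\Psi(\rho/\tau-1)\ge0$. At $X=\rho/\tau-1$, the derivative $\partial_\rho U=\psi(X)$ is $\Lambda$-Lipschitz in $\rho$. Since $\psi'$ vanishes outside $[-2\delta,2\delta]$,
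$$|\partial_\tau U|=\Big|\psi(X)+\int_0^Xx\psi'(x)\,dx\Big|\le4\delta .$$
Hence
$$a_t\Delta\rho_t\ge U(\rho_{t+1},\tau_{t+1})-U(\rho_t,\tau_t)-4\delta|\Delta\tau_t|-\tfrac\Lambda2(\Delta\rho_t)^2 .$$
Summing, and using $U(0,\tau_1)\le2\delta$ and $\delta/c\ge1$, we obtain
$$\sum_t\mu_t\bar e_t\ge\tfrac{w_0}2E+Y-CQ-CcZ-C(1+V')\frac\delta c.\tag{4}$$

**Step 3: the realized correlation is small.** Split $g_t\bar e_t=g_te_t+g_tf_t\phi_t$. For the first part, the final state satisfies $\|\Theta\|_A^2\le1+Z$. Thus
$$\sum_tg_te_t=\langle G,\Theta\rangle\le\delta_0\delta(1+Z)+\frac{\Phi^{\rm final}}{\delta_0\delta}.\tag{5}$$

For the second part, the update of $r$ reads $f_tg_t=\Delta r_t/c+w_tf_t^2r_t$. Summation by parts, (1), and $|\phi_1|\le1$ give
$$\sum_tg_tf_t\phi_t\le C\delta_0\Big[Y+\frac\delta c\Big(1+\sum_t|\Delta\phi_t|\Big)\Big].$$

The function $\tau\chi(\rho/\tau-1)$ has $\tau$-derivative $\chi(X)-(X+1)\chi'(X)$, whose absolute value is at most $3$. Its $\rho$-derivative is $\chi'(X)$, which is $(\Lambda/\delta)$-Lipschitz in $\rho$. Therefore
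$$|\Delta\phi_t|\le\chi'(X_t)|\Delta\rho_t|+\frac\Lambda{2\delta}(\Delta\rho_t)^2+3|\Delta\tau_t|.$$
By Young's inequality and the last bound in (2),
$$\begin{aligned}\frac\delta c\chi'(X_t)|\Delta\rho_t|&\le\delta\chi'(X_t)w_t|f_t\bar e_t|+\delta w_tf_t^2|\phi_t|\\&\le\bar e_t^2+(\Lambda+1)\delta w_tf_t^2|\phi_t|.\end{aligned}$$
Consequently,
$$\sum_tg_tf_t\phi_t\le C\delta_0(E+Y)+CcZ+C(1+V')\frac\delta c.\tag{6}$$

**Step 4: expectations.** The bounded variable $\bar e_t$ is determined before the label is drawn, so $\mathbb E\sum_tg_t\bar e_t=\mathbb E\sum_t\mu_t\bar e_t$. Combine (1) and (3)–(6), and absorb $C\delta_0\mathbb E[E+Y]$ into the left side. Since $\delta/c=\ell^2/(\delta_0^2\delta)$, restoring the scale index gives
$$\mathbb E[E_j]\le C\,\mathbb E[Q_j]+\frac{C\ell^2(dK+V')}{\delta_0^2\delta_j}.\tag{7}$$

### A.3 Combining the scales

The term $Q_j$ comes from the curvature of the link. The slower filters control it. Fix a step, omit its index, and let $a=|a_j|\le3\delta_j/2$.

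If $a<3\delta_J$, then $f^2a^4\le C/T$. Otherwise, let $i$ be the smallest index with $3\delta_i\le a$. Then $i>j$, $a<6\delta_i$, and $|a_i|\le a/2$. The identity $\bar e_i-\bar e_j=\tau f(a_j-a_i)$ implies
$$|f|a\le2\Lambda(|\bar e_i|+|\bar e_j|),\qquad\text{so}\qquad f^2a^4\le C(\delta_i^2\bar e_i^2+\delta_j^2\bar e_j^2).$$

With $M=\sum_i\delta_i^2E_i$, we have shown that $Q_j\le C(M+1)$ for every $j$. Multiply (7) by $\delta_j^2$ and sum over $j$:
$$\mathbb E[M]\le C\delta_0^2(\mathbb E[M]+1)+C\ell^2(dK+V')/\delta_0 .$$
Now fix $\delta_0$ small enough for all preceding absorptions and for $C\delta_0^2\le1/2$. Then
$$\mathbb E[E_0]\le\mathbb E[M]/\delta_0^2\le C\ell^2(dK+V').$$
The multipliers of scale $0$ prove the lemma. ∎

## B Regret Upper Bounds

### B.1 Proof of Theorem 3.2

**Forecast errors.** Let $\mathcal E_t$ be the squared error $(\langle x,\Theta\rangle-\bar\rho_tf)^2$ of the selected query, averaged over the selection in round $t$. A repeated pair has error zero. We claim that
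$$\mathbb E\sum_t\mathcal E_t\le C\ell^2(dK+V).\tag{8}$$
For comparisons, this is Lemma 3.1.

For ratings, condition on the history through round $t-2$ and on $a_{t-1},a_t$. The choice of $a_t$ does not use $R_{t-1}$, so $R_{t-1}$ and $R_t$ are conditionally independent with their prescribed means. Reveal whether they differ before revealing their values. Given disagreement, $R_t$ has mean $\sigma(s_{t,a_t}-s_{t-1,a_{t-1}})$, as in Table 1.

This logit lies in $[-H,H]$, and $\sum_t\xi_t^2\le CV$. Passing to odd or even rounds cannot increase the variation of $\alpha_t$. Lemma 3.1 therefore applies to each forecaster with $V'=CV$. For every selected arm, disagreement has conditional probability at least $\sigma(-H)$. Dividing by this probability proves (8).

**One round.** Fix a round and omit its index. For $i\ne i_0$, the quantity $u_{i_0}-u_i-\bar\rho\widehat\Delta_i$ is a signed sum of the errors of at most two distinct queries. For ratings, these are the queries of $i$ and $i_0$. For comparisons, they are the edges of the path to $i$. Each is selected with probability at least $\pi_i$. Cauchy–Schwarz and the arithmetic–geometric mean inequality give
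$$|u_{i_0}-u_i-\bar\rho\widehat\Delta_i|\le\sqrt{2\mathcal E/\pi_i}\le\bar\rho\Big(\widehat\Delta_i+\frac{2K}\gamma\Big)+\Lambda\gamma\mathcal E .$$
It follows that
$$u_i-u_{i_0}\le\frac{3K}\gamma+\Lambda\gamma\mathcal E,\qquad u_{i_0}-u_i\le\frac3{\gamma\pi_i}+\Lambda\gamma\mathcal E .$$

The right side of the second bound also bounds the gap from the leader to the parent of $i$. Indeed, the parent is either the leader or has selection probability at least $\pi_i$.

Apply the first bound to the optimal arm and average the second over the selection. The expected score regret of the round is at most $\Lambda(6K/\gamma+2\Lambda\gamma\mathcal E)$. The first pointwise round costs at most $H$. By (8), the total is at most
$$H+C\big(KT/\gamma+\gamma\ell^2(dK+V)\big),$$
and the choice of $\gamma$ gives the stated bound.

**Running time.** A round needs at most $K^2$ forecasts, each involving $J+1$ matrices of order $dK$. All state entries and $\|A_j^{-1}\|$ are polynomially bounded, and $\eta_j|r_j|\le CT$. The Lipschitz constant of $F_x$ is therefore at most exponential in a polynomial, so polynomially many bisection steps suffice. The analysis uses only one-step recursions, so rounding to polynomially many bits changes the bounds by negligible additive terms. ∎

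### B.2 The benchmark in Remark 3.2

EXP4 with $N$ experts has expected regret $O(\sqrt{KT\log N})$ against any fixed expert, for adaptively chosen rewards in $[0,1]$ (Auer et al., 2002). Take as experts the greedy policies of a $(1/T)$-net of the parameters. Then $\log N\le CdK\ell$, and some expert loses at most $C/T$ per round.

For ratings, dividing the regret in probabilities by $w_0$ proves the claim. For comparisons, run two copies with rewards $R_t$ and $1-R_t$, as in Dudík et al. (2015). Adding their guarantees gives
$$\mathbb E\sum_t\big[\sigma(s_t^\star-s_{t,a_t})+\sigma(s_t^\star-s_{t,b_t})-1\big]\le CK\sqrt{dT\ell}.$$
The sum is at least $2w_0\mathrm{Reg}_{\rm pr}$. Neither argument uses $V$.

## C Proof of Theorem 3.3

We construct a null instance in which arm 1 is always best, and a planted instance in which arm 2 is occasionally best. The hidden sensitivity makes the two computationally indistinguishable.

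We may assume $\Lambda\le2$. Put $\bar\alpha=(1+\Lambda)/2$. Fix a rational $\zeta\in(0,1/4)$ and an even integer $p\ge2$ such that
$$1<\bar\alpha(1-\zeta),\qquad\frac{\bar\alpha(1+\zeta)}{1-2^{-p}}<\Lambda.\tag{9}$$
Notation in this appendix is local. In particular, $J=\lceil8/\varepsilon\rceil$, and $O(\cdot)$ may depend on all fixed parameters.

### C.1 Matching moments

For a large integer $w$, let $r=128w$. For $b\in\{\pm1\}^r$, write $b_I=\prod_{l\in I}b_l$ and define
$$g(b)=1-\Big(\frac{\sum_lb_l}{r-1}\Big)^p,\qquad g_0(b)=\begin{cases}1,&|\sum_lb_l|\le(r-1)/2,\\g(b),&\text{otherwise.}\end{cases}$$
For large $r$, both $|g|$ and $|g_0|$ lie in $[1/r,1]$, and $1\le g_0/g\le(1-2^{-p})^{-1}$. Moreover, $g(b)<0$ exactly when all coordinates of $b$ agree.

Fix $J+1$ distinct rational nodes in $[1-\zeta,1+\zeta]$. Let $\nu_j$ be the $j$th moment of the uniform law on them.

**Lemma C.1.** *For all sufficiently large $w$, there is a random node $Z$, with law depending on $b$, such that $W=g_0(b)Z$ satisfies*
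$$\mathbb E[W^j\mid b]=\nu_j+\sum_{|I|>w}c_{j,I}b_I\qquad(1\le j\le J).$$
*The coefficients satisfy $|c_{j,I}|\le2^{j+1}$ and are computable in time $2^{O(r)}$.*

*Proof.* Let $D_j=g_0^j-1$, so $|D_j|\le2$. By Hoeffding's inequality, $D_j$ is nonzero on at most a $3e^{-r/8}$ fraction of the cube. Each of its Fourier coefficients is thus at most $6e^{-r/8}$ in absolute value.

There are at most $(128e)^w\le e^{r/16}$ sets of size at most $w$. The part of $D_j$ of Fourier degree at most $w$ therefore satisfies $|D_j^{\le w}|\le6e^{-r/16}$.

We prescribe
$$\mathbb E[Z^j\mid b]=\nu_j\Big(1-\frac{D_j^{\le w}(b)}{g_0(b)^j}\Big).$$
These moments differ from $\nu_j$ by at most $6(2r)^Je^{-r/16}$, which tends to zero. The Vandermonde matrix of the fixed nodes is invertible, and the uniform weights are positive. For large $w$, the prescribed moments are consequently those of a probability distribution on the nodes.

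Finally, $\mathbb E[W^j\mid b]=\nu_j(1+D_j-D_j^{\le w})$, which has the required form. ∎

### C.2 Sampling high-degree parities

A *descriptor* consists of distinct indices $i_1,\dots,i_r\in[n]$ and signs $\varsigma_1,\dots,\varsigma_r$. Under its base law $\mathcal P$, the signs are uniform and independent of the indices. A secret $h\in\{\pm1\}^n$ determines the bits $b_l=\varsigma_lh_{i_l}$, which are uniform under $\mathcal P$.

We need parameters with $r=o(\log T)$ and $n^p\le T^{\varepsilon/2}$, together with the following sampler. It receives a set $I\subseteq[r]$ with $|I|>w$ and a sign $o$, and consumes fresh samples of the parity problem.

- If the input is planted, it returns a descriptor with density $1+o\vartheta_Ib_I$ relative to $\mathcal P$, for a known $\vartheta_I\ge2^{-r}$.
- If the input labels are uniform, it returns a descriptor with law $\mathcal P$.

It suffices to produce indices with their base law and a label $y\in\{\pm1\}$. The conditional mean of $y$ should be $\vartheta_I\prod_{l\in I}h_{i_l}$ in the first case and zero in the second. We then draw the signs uniformly subject to $\prod_{l\in I}\varsigma_l=oy$.

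**Under (X).** Let $n=\lfloor T^{\varepsilon/(2p)}\rfloor$, and choose a constant $c$ with $T\le n^c$. Take $k$ for which $n^{c+2}$ samples are hard. Take a constant $w\ge k^2$ large enough for Lemma C.1. Under $\mathcal P$, the indices form a uniform tuple without repetition.

Use noisy $k$-XOR on $n+1$ variables, and guess $h_{n+1}$ once at random. An equation that avoids variable $n+1$ is a uniform $k$-parity on $[n]$. If the guess is correct, an equation that contains it yields a uniform $(k-1)$-parity.

Every integer above $k^2$ is a sum of terms equal to $k$ or $k-1$. Draw equations whose sizes sum to $|I|$, and repeat until their supports are disjoint. Assign their union to the positions in $I$ in uniform order. Fill the other positions with uniform unused indices, and let $y$ be the product of the labels.

All rejection decisions depend only on supports. With $j\le r$ equations, we therefore have $\vartheta_I=2^{-j}$. A call consumes $O(n)$ equations in expectation. By Markov's inequality, $T$ calls exceed the sample budget with probability $o(1)$.

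**Under (L).** We use Shamir's (1979) secret sharing. Related encodings appear in Jain et al. (2024) and Bangachev et al. (2024). Choose $a'\in(1/a-1,1)$ and set
$$w=\lceil(\log T)^{a'}\rceil,\qquad\lambda=\Big\lfloor\frac{\varepsilon}{4p}\log_2T\Big\rfloor,\qquad n=r2^\lambda .$$
Since $(w\lambda)^a/\log T\to\infty$, LPN in dimension $w\lambda$ is hard for circuits of size polynomial in $T$.

Write its secret additively as $\mathbf s\in\mathbb F_2^{w\lambda}$, and view it as a polynomial of degree below $w$ over $\mathbb F_{2^\lambda}$. Its values at $r$ distinct field elements are $M_1\mathbf s,\dots,M_r\mathbf s$, for known binary matrices $M_l$. Index $h$ by $[r]\times\mathbb F_2^\lambda$ and put
$$h_{(l,x)}=(-1)^{\langle x,M_l\mathbf s\rangle}.$$
Under $\mathcal P$, take $i_l=(l,x_l)$ with independent uniform $x_l$.

Any $w$ values determine the polynomial. Hence the linear map $(x_l)_{l\in I}\mapsto\sum_{l\in I}M_l^\top x_l$ is onto. Given an LPN sample, choose a uniform preimage of its coefficient vector, and choose the other $x_l$ uniformly. The indices have their base law, and the sample's label has the required mean with $\vartheta_I=1/2$.

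### C.3 The instances

Use $V$ independent sessions of length $m=\lfloor T/V\rfloor$. Any remaining rounds have context zero and unchanged sensitivity. Choose a rational $v$ with
$$\tfrac12T^{-\varepsilon/2}\le v\sqrt m\le T^{-\varepsilon/2}.$$
Each session draws a descriptor from $\mathcal P$ and repeats the context
$$z=\tfrac12(1,\varphi^{\otimes p}),\qquad\varphi=\frac1{r-1}\sum_l\varsigma_l\mathbf e_{i_l}.$$
Thus $\|z\|_2\le1$ and $d=1+n^p\le T^\varepsilon$.

- **Planted instance.** Let $\theta=(2v/\bar\alpha)(1,-h^{\otimes p})$, so $u=\langle z,\theta\rangle=vg(b)/\bar\alpha$. Draw $W$ as in Lemma C.1.
- **Null instance.** Let $\theta=(2v/\bar\alpha)(1,0)$, so $u=v/\bar\alpha$. Draw $W$ uniformly from the nodes.

In both cases, the session's sensitivity is $\alpha=\operatorname{artanh}(vW)/u$. In the planted case, this equals $\bar\alpha Z(g_0/g)(1+O(v^2))$. In the null case, it equals $\bar\alpha W(1+O(v^2))$. By (9), it lies in $[1,\Lambda]$ for large $T$. Each change of session contributes at most $1$ to the drift, so the total is at most $V$.

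Take $(\theta_1,\theta_2)=(\theta,-\theta)$ for comparisons and $(2\theta,-2\theta)$ for ratings. Their norms are $O(vn^{p/2})=o(1)$, hence at most $S$.

In signed form, a comparison of arm 1 with arm 2 has mean $\tanh(\alpha u)=vW$. The same holds for a rating of arm 1. Reversing the pair, or rating arm 2, negates the mean. A repeated pair gives a fair coin. All feedback in a session can therefore be generated from signs $Y_1,\dots,Y_m$ that are independent given $W$, each with mean $vW$.

The contexts and sensitivities are drawn before the interaction. A worst-case guarantee over the instances of Section 2 thus also holds on average over this construction.

### C.4 Simulating a session

Define $\kappa_j(Y)$ by
$$\prod_{l=1}^m(1+vXY_l)=\sum_j\kappa_j(Y)X^j .$$
Relative to $\mathcal P$ times the uniform law on $Y$, a planted session has density
$$L(b,Y)=\sum_j\kappa_j(Y)\,\mathbb E[W^j\mid b].$$
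A null session has density $L_0(Y)=\sum_j\kappa_j(Y)\nu_j$.

Call $Y$ *typical* if $|\sum_lY_l|\le\sqrt m\,T^{\varepsilon/8}$. By Hoeffding's inequality, $Y$ is atypical with probability $O(T^{-2})$ in either instance. For typical $Y$ and complex $X$ with $|X|=T^{\varepsilon/4}$,
$$\Big|\prod_l(1+vXY_l)\Big|\le\exp\Big(|vX|\,\Big|\sum_lY_l\Big|+m|vX|^2\Big)\le2 .$$
Cauchy's estimate gives $|\kappa_j(Y)|\le2T^{-j\varepsilon/4}$. Since $|W|\le2$, the terms with $j>J$ contribute $O(T^{-2})$ to either density. Lemma C.1 now shows that, uniformly over typical $Y$,
$$L(b,Y)=L_0(Y)+\sum_{|I|>w}C_I(Y)b_I+O(T^{-2}).\tag{10}$$
Here $L_0(Y)=1+o(1)$ and
$$C_I(Y)=\sum_{j=1}^Jc_{j,I}\kappa_j(Y)=O(T^{-\varepsilon/4}).$$

The simulator generates each session as follows.

1. Draw $Y$ from its null law.
2. If $Y$ is typical, select each $I$ with probability $|C_I(Y)|/(\vartheta_IL_0(Y))$. Obtain the descriptor from the sampler, using $I$ and the sign of $C_I(Y)$.
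3. If no set is selected, or if $Y$ is atypical, draw the descriptor from $\mathcal P$.

The selection probabilities sum to $O(4^rT^{-\varepsilon/4})=o(1)$. They do not involve the secret and are computable in time polynomial in $T$.

With uniform input labels, the output has exactly the null law. With planted input, and a correct guess under (X), its density at typical $Y$ is $L_0+\sum_IC_Ib_I$. By (10), its total variation distance from a planted session is $O(T^{-2})$. Conditional on the secret, sessions are independent, so the distance over all $V\le T$ sessions is $o(1)$.

### C.5 From low regret to a distinguisher

Suppose the learner has expected regret below $T^{-\varepsilon}\sqrt{VT}$ on all the instances above. Put $M=mV2^{-r}$. Since $mV\ge T/2$ and $r=o(\log T)$,
$$\frac{vM}r\ge\frac{2^{-r}}{4r}\,T^{-\varepsilon/2}\sqrt{VT},$$
so the expected regret is $o(vM/r)$.

Run the learner on the simulated sessions. Declare "planted" if its action includes arm 2 in at least $M/2$ of their rounds.

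In the null instance, each such round costs at least $v/2$. By Markov's inequality, the test declares "planted" with probability $o(1)$.

In the planted instance, the number of sessions with $g(b)<0$ is $\mathrm{Binomial}(V,2^{1-r})$. Since $V2^{-r}\to\infty$, these sessions contain at least $M$ rounds with probability $1-o(1)$. Each of these rounds costs at least $v/r$ when the action omits arm 2. Failing to declare "planted" then entails regret at least $vM/(2r)$, which has probability $o(1)$.

Accounting for the simulation error, the sample budget, and the guess under (X), the test has advantage at least $1/2-o(1)$. It is computed by a circuit of size polynomial in $T$. For large $T$, this contradicts Assumption 2.2. ∎
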